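\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\e}{{\mathbb{E}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\p}{{\mathbb{P}}}
\newcommand{\tree}{{\mathcal{T}}}

\title[A Short Proof for Graph-Based Feature Selection]{A Short Proof of the Guarantees for Graph-Based Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The graph-based feature selection (GFS) algorithm of Ghosh, Mukherjee, Agarwal, He, Song and Pei looks for the coordinates in which $K$ distributions differ by testing down a tree of clusters. Their main theorem says that its power tends to $1$, and that its familywise error rate and false discovery rate are at most $\alpha+o(1)$. We prove this in a few lines, with no lemmas and no cited results. One induction on the tree shows that the output differs from the signal set $L\subseteq\{1,\ldots,d\}$ with probability at most $\alpha(1-|L|/d)+o(1)$. The original error bound treats the tree as fixed. Ours extends to random trees under a validity condition, and an example shows that without any such condition the bound is false.
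\end{abstract}

\maketitle

\section{Introduction}\label{int}

When a $K$-sample test finds that several multivariate distributions differ, one wants to know which coordinates are responsible. Ghosh et al.\ \cite{gfs} address this question with the GFS algorithm. It combines a multisample test, such as the matching test of \cite{mukherjee}, with the hierarchical testing scheme of Meinshausen \cite{hierarchical}. Their main result \cite[Theorem 1]{gfs} states that, for a consistent test in fixed dimension, GFS finds every signal with probability tending to $1$, and that its familywise error rate (FWER) and false discovery rate (FDR) are at most $\alpha+o(1)$.

The proof of the error bound in \cite{gfs} has two stages. The first bounds the probability of rejecting a null \emph{cluster}. It repeats Meinshausen's argument: pass to the maximal null clusters, observe that they are disjoint, and add up their levels. Ehm, Kornmeier and Heinrich \cite{ehm} use the same family of clusters and bound the sum of more general levels by induction, while Goeman and Solari \cite{goeman} derive Meinshausen's bound from their sequential rejection principle. None of these results suffices by itself, because GFS can select a null \emph{feature} without rejecting any null cluster. The second stage in \cite{gfs} deals with this by a case analysis of the cluster in which a false feature was selected.

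Here both stages are replaced by one observation: \emph{a rejected cluster that contains a signal returns exactly the right features whenever its children do}. The probability of a wrong answer can therefore be bounded along the algorithm's own recursion. No cluster-level error rate, family of maximal null clusters, or passage from clusters to features is needed, and the conclusion is a bound for exact recovery. The use of levels that add up along the tree is Meinshausen's idea. Induction over subtrees is also known: besides \cite{ehm}, Lynch and Guo \cite{lynch} use it to bound the FDR of related procedures, treating true and false hypotheses separately as we do. Our contribution is to run the induction on exact recovery.

Section~\ref{sec:meth} recalls the algorithm, and Section~\ref{theory} contains the whole proof. Section~\ref{sec:discussion} comments on the argument. The Appendix, which the proof does not use, gives the counterexample for data-dependent trees.

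\section{Methodology}\label{sec:meth}

We use the setting of \cite{gfs}. There are $n=n_1+\cdots+n_K$ independent observations in $\R^d$, of which $n_i$ have law $F_i$. For $C\subseteq[d]:=\{1,\ldots,d\}$, let $H_{0,C}$ be the hypothesis that the coordinates in $C$ have the same joint law under all the $F_i$. For nonempty $C$, a test $T$ applied to these coordinates gives a $p$-value $p^C$.

The algorithm takes as input a level $\alpha\in(0,1]$ and a tree $\tree$ of nonempty subsets of $[d]$. The root is $[d]$, the leaves are the singletons, and each non-leaf node is the disjoint union of its two children.

\begin{definition}\label{terminal}
A nonempty set $C$ is \emph{rejected} if $p^C\le\alpha|C|/d$. A node is \emph{terminal} if it and all its ancestors are rejected, but none of its children is. The output $S$ of GFS is the union of the terminal nodes.
\end{definition}

Write $S_C$ for the output when the algorithm is started at the node $C$, with the same thresholds. Then $S=S_{[d]}$, and Definition~\ref{terminal} reads
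\begin{equation}\label{rec}
S_C=\begin{cases}
\emptyset & \text{if $C$ is not rejected},\\
C & \text{if $C$ is rejected and has no rejected child},\\
S_A\cup S_B & \text{if $C$ and at least one of its children $A,B$ are rejected}.
\end{cases}
\end{equation}

\section{Theoretical Guarantees of the GFS Algorithm}\label{theory}

As in \cite{gfs}, we assume that there is a \emph{signal set} $L\subseteq[d]$: the hypothesis $H_{0,L^c}$ is true, and $H_{0,L'}$ is false for every nonempty $L'\subseteq L$. Equal laws have equal marginals, so $H_{0,C}$ is true exactly when $C\cap L=\emptyset$. In particular, $L$ is unique.

\begin{definition}
The three performance measures are
\[
\mathrm{Power}=\p(L\subseteq S),\qquad
\mathrm{FWER}=\p(S\setminus L\neq\emptyset),\qquad
\mathrm{FDR}=\e\,\frac{|S\setminus L|}{\max\{|S|,1\}}.
\]
\end{definition}

The test $T$ is \emph{valid} and \emph{consistent at every level} if, for all nonempty $C$ and all $u\in(0,1]$, we have respectively
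\begin{align}
\p(p^C\le u)&\le u+o(1) &&\text{if } C\cap L=\emptyset,\label{valid}\\
\p(p^C\le u)&\to 1 &&\text{if } C\cap L\neq\emptyset.\label{cons}
\end{align}
The proof in \cite{gfs} uses \eqref{valid} without the $o(1)$. Allowing this term also covers $p$-values computed from a limiting null distribution.

\begin{thm}\label{mainthm}
Fix $d$ and the inputs $\alpha$ and $\tree$, and let $T$ be valid and consistent at every level. Then, as $n\to\infty$, the power of GFS tends to $1$ and
\begin{equation}\label{bound}
\mathrm{FDR}\le\mathrm{FWER}\le\p(S\neq L)\le\alpha\Big(1-\frac{|L|}{d}\Big)+o(1).
\end{equation}
\end{thm}

\begin{proof}
By \eqref{cons}, with probability tending to $1$ all of the finitely many sets that meet $L$ are rejected. Each leaf in $L$ is then terminal, so the power tends to $1$.

Call a node $C$ \emph{correct} if $S_C=C\cap L$, and let $e(C)$ be the probability that it is not correct. We show by induction on $|C|$ that
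\begin{equation}\label{ind}
e(C)\le\alpha\,|C\setminus L|/d+o(1).
\end{equation}
If $C\cap L=\emptyset$, then $C$ is correct unless it is rejected, so \eqref{valid} gives \eqref{ind}.

If $C\cap L\ne\emptyset$, then $C$ is rejected with probability $1-o(1)$. When it is rejected, it is correct if it is a leaf. It is also correct if it has correct children $A,B$, because then $S_A\cup S_B=C\cap L\neq\emptyset$, so that $A$ or $B$ is rejected and $S_C=S_A\cup S_B$. Thus $e(C)=o(1)$ for a leaf, and otherwise
\[
e(C)\le e(A)+e(B)+o(1)\le\alpha\,\frac{|A\setminus L|+|B\setminus L|}{d}+o(1),
\]
which is \eqref{ind}. At the root, \eqref{ind} is the last inequality in \eqref{bound}. The first two are immediate from the definitions.
\end{proof}

\subsection{Trees built from data}

Ghosh et al.\ suggest building $\tree$ by single linkage, with dissimilarities $1-R_{jk}$, where $R$ is the correlation matrix of the variables. Their error bound nevertheless treats $\tree$ as fixed: \cite[Lemma 2]{gfs} sums unconditional rejection probabilities over a family of nodes determined by $\tree$. For a random tree, that step needs the null tests to remain valid given the tree. Our proof needs only an asymptotic form of this.

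\begin{cor}\label{random}
In Theorem~\ref{mainthm}, let $\tree$ be random, depending in any way on $n$ and on the data. Then the power still tends to $1$. Moreover, \eqref{bound} holds provided that, for every tree $t$ and every node $C$ of $t$ disjoint from $L$,
\begin{equation}\label{cond}
\p(\tree=t,\ C\text{ is rejected})\le\frac{\alpha|C|}{d}\,\p(\tree=t)+o(1).
\end{equation}
\end{cor}

\begin{proof}
The event used for the power does not involve the tree. For \eqref{bound}, run the same induction on a fixed tree $t$, with the measure $\p(\,\cdot\,\cap\{\tree=t\})$ in place of $\p$ and \eqref{cond} in place of \eqref{valid}. It gives
\[
\p(\tree=t,\ S\ne L)\le\alpha(1-|L|/d)\,\p(\tree=t)+o(1).
\]
Sum over the finitely many trees $t$.
\end{proof}

Condition \eqref{cond} follows from \eqref{valid} if $\tree$ is nonrandom but varies with $n$, if it is built from an independent sample, or if it equals a fixed tree with probability tending to $1$. The last case includes single linkage on the test data whenever $n_i/n\to\pi_i$, the $F_i$ have finite second moments, and the mixture $\sum_i\pi_iF_i$ has positive variances and distinct correlations $\rho_{jk}$, $j<k$. Indeed, that tree depends only on the order of the sample correlations $R_{jk}$, and these converge to the $\rho_{jk}$.

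Some condition is necessary. Proposition~\ref{counter} below shows that the bound $\mathrm{FWER}\le\alpha+o(1)$ can fail for single linkage on the test data, even with an exactly valid and universally consistent test.

\section{Discussion}\label{sec:discussion}

The weaker property $S_C\subseteq L$, which is all that the FWER asks for, does not pass from children to parent. If $C$ is rejected and its children are not, both children return nothing, yet $C$ returns all its features. Asking for $S_C=C\cap L$ excludes this whenever $C$ meets $L$, and this is why a single induction suffices.

The proof is also quantitative. For a fixed tree and exactly valid $p$-values, the $o(1)$ terms in the induction add up to at most
\[
\beta:=\sum_{C\in\tree:\ C\cap L\neq\emptyset}\p(C\text{ is not rejected}).
\]
Hence $\p(S\ne L)\le\alpha(1-|L|/d)+\beta$ for all $n$ and $d$, and a union bound gives $\mathrm{Power}\ge1-\beta$. The factor $1-|L|/d$, which can also be extracted from Meinshausen's argument, cannot be improved. It is attained in the limit when $L^c$ is a child of the root and $p^{L^c}$ is asymptotically uniform.

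\section{Appendix}

\subsection{A counterexample for data-dependent trees}

The test below is designed for the purpose. The example concerns the theorem for a general test $T$, and makes no claim about the matching tests of \cite{mukherjee}.

\begin{prop}\label{counter}
Let $K=2$, $d=3$, $n_1=n_2$ and $\alpha=0.05$, and build $\tree$ by single linkage from the pooled sample correlations. There are a test $T$, exactly valid under every null and consistent against every alternative, and laws $F_1,F_2$ with signal set $\{3\}$, for which the FWER of GFS converges to a limit greater than $0.062$.
\end{prop}

\begin{proof}
We use two classical results.
\begin{enumerate}
\item[(a)] (Kiefer \cite{kiefer}.) There is a constant $c$ such that the empirical distribution function $\widehat F$ of $m$ independent draws from any $F$ in dimension at most $3$ satisfies $\p(\|\widehat F-F\|_\infty>r)\le c\,e^{-mr^2}$ for all $r>0$.
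\item[(b)] (Wald and Wolfowitz \cite{ww}.) Let $a,b\in\R^n$ be nonconstant vectors whose standardized empirical moments of each order stay bounded as $n\to\infty$. If $\sigma$ is a uniform random permutation, then $\sqrt n\,\mathrm{corr}(a,\sigma b)$ converges in law to $N(0,1)$.
\end{enumerate}

\emph{The test.} Let $y\in\{-1,1\}^n$ be the vector of sample labels. Let $Z_j$ be $\sqrt n$ times the sample correlation of column $j$ with $y$, taken to be $0$ for a constant column. Let $q^C$ be the upper-tail permutation $p$-value of $Z_j$ if $C=\{j\}$, and of $-\max_{j\in C}Z_j$ if $|C|\ge2$. Let $D_C$ be the supremum distance between the two empirical distribution functions on the coordinates $C$. Put $\varepsilon_n=2c\,e^{-\sqrt n/8}$ and
\[
p^C=\min\big\{1,\ \varepsilon_n+q^C\,\mathbf 1\{D_C\le n^{-1/4}\}\big\}.
\]
Under $H_{0,C}$, (a) gives $\p(D_C>n^{-1/4})\le\varepsilon_n$. For $u<1$, the probability $\p(p^C\le u)$ is therefore $0$ if $u<\varepsilon_n$, and at most $(u-\varepsilon_n)+\varepsilon_n=u$ otherwise. So the test is exactly valid, and $p^C=q^C+o_{\p}(1)$ under the null. Under an alternative, (a) shows that $D_C$ has a positive limit in probability, so $p^C\to0$ in probability.

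\emph{The data.} Let the first two coordinates be independent standard normals under both laws, and let the third equal the label. Then $L=\{3\}$ and $Z_j=\sqrt nR_{j3}$. By the central limit theorem, $(Z_1,Z_2,\sqrt nR_{12})$ converges in law to $N(0,I_3)$. With $\Phi$ the standard normal distribution function, set
\[
M=\Phi(\max\{Z_1,Z_2\}),\qquad V=\Phi(\sqrt nR_{12}).
\]
In the limit these are independent, $V$ is uniform, and $M$ has density $2x$ on $[0,1]$. By (b), the strong law and the Cram\'er--Wold device, the permutation law of $(Z_1,Z_2)$ converges almost surely to $N(0,I_2)$. Hence
\[
p^{\{1,2\}}=M^2+o_{\p}(1),\qquad \min\{p^{\{1\}},p^{\{2\}}\}=1-M+o_{\p}(1).
\]

\emph{The error.} Work on the event that all sets containing $3$ are rejected, whose probability tends to $1$. Single linkage first merges the most correlated pair. If $V>M$, then $\{1,2\}$ is a node, and a false feature is selected exactly when $p^{\{1,2\}}\le2\alpha/3$. If $V<M$, then every non-leaf node contains $3$, and a false feature is selected exactly when $\min\{p^{\{1\}},p^{\{2\}}\}\le\alpha/3$. Therefore
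\begin{align*}
\mathrm{FWER}&\to\int_0^{\sqrt{2\alpha/3}}2x(1-x)\,dx+\int_{1-\alpha/3}^1 2x^2\,dx\\
&=\frac1{30}-\frac23\,30^{-3/2}+\frac23\Big(1-\Big(\frac{59}{60}\Big)^3\Big)=0.06205\ldots\qedhere
\end{align*}
\end{proof}

\end{document}
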